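\documentclass[peerreview]{IEEEtran}
\usepackage{algorithm,algpseudocode,amsmath,amsfonts,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}

\title{Optimal Redundancy of Universal Compression with Side Information for Almost Every Markov Pair}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the cost of universality in lossless compression when both ends hold the entire side information string. The source and the side information form a stationary Markov pair of order $k$, with unknown positive transition probabilities, on alphabets of sizes $a,b\ge2$.
For almost every pair, the optimal total redundancy at blocklength $n$ is $\frac12b(a-1)\log n+O(1)$ if $k=0$ and $\frac12ab(a-1)\log n+O(1)$ if $k=1$, but it is \emph{bounded} if $k\ge2$.
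The reason is that, from order two on, the law of the side information alone determines a generic pair up to relabeling.
For $k\ge2$ and almost every pair, we find the optimal constant, averaged over relabelings, and we achieve bounded redundancy with $O(n)$ arithmetic operations.
The worst case is different. When the transition probabilities are bounded away from zero, the minimax redundancy is $\frac12ab^2(a-1)\log n+O(\log\log n)$ for $k=1$, and for large $k$ its leading term is nearly that of compressing both strings.
\end{abstract}

\section{Introduction}

The cost of compressing a source with unknown statistics is measured by the redundancy, the excess of the expected codelength over the entropy \cite{D1973}.
Krichevsky and Trofimov \cite{KT1981} showed that mixtures achieve redundancy about $\frac d2\log n$ for Markov sources with $d$ parameters, and Context Tree Weighting \cite{WST1995} does so without knowing the model.
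Rissanen \cite{R1984} proved that the coefficient $\frac d2$ can be improved only on a null set of parameters.
The constant term was found by Clarke and Barron \cite{CB1990}, and for Markov chains by Atteson \cite{A1999}.
Thus the cost grows with the order of the chain, and a typical chain has the same leading term as the worst one.

Often a string correlated with the source is stored at both ends, such as an earlier version of a file or a reference genome \cite{COM2012}.
Universal codes for this setting have been built from Lempel--Ziv parsing \cite{SB1995,UK2003}, multilevel pattern matching \cite{YKK2001} and context trees \cite{CKV2006}.
Our starting point is the work of Im and Verd\'u \cite{IV2017}, whose fixed-length-parsing algorithm attains the conditional entropy rate of every stationary pair, and who simulate its convergence on a first-order Markov pair.
This leaves the question of how fast a universal code can converge on such pairs.
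Refined asymptotics are available when the statistics are known \cite{GK2021}, and when the side information is a separate sample from a source with a correlated parameter \cite{BF2019}.

In a Markov pair, the side information is a hidden Markov process, and it carries information about the unknown parameter.
Gilbert \cite{G1959}, Ito, Amari and Kobayashi \cite{IAK1992}, and Larget \cite{L1998} described which chains induce the same observed process. Our dimension count for order one follows from that theory.
Generic identifiability is known for ordinary hidden Markov models \cite{AMR2009}, but Markov pairs form a null set among those models.
The closest work to ours is Yamazaki's analysis of latent variable estimation from i.i.d.\ data.
Assuming that the observed variables have nonsingular Fisher information, and fixing the labeling, he showed that the total Bayes log-loss error tends to half the log-ratio of two Fisher determinants \cite{Y2014}. Singular models are treated in \cite{Y2016}.
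The same ratio appears in our constant.

This paper shows that, for the full class of Markov pairs, the Fisher information of the side information is generically nonsingular exactly when the order is at least two, and it derives the resulting limits on compression.
Consider stationary pairs of order $k$ with positive transition probabilities, source alphabet of size $a\ge2$ and side information alphabet of size $b\ge2$. The pair has $d=(ab)^k(ab-1)$ parameters.
\begin{itemize}
\item For almost every pair, a ratio of two mixtures has redundancy $\frac{\kappa_k}2\log n+O(1)$, where
\begin{align}
\kappa_0=b(a-1),\qquad \kappa_1=ab(a-1),\qquad \kappa_k=0\quad(k\ge2).\label{eqn:kappa}
\end{align}
No code improves on it by an amount tending to infinity on a set of positive measure. For $k\ge2$ the redundancy converges to a constant that does not depend on the prior, and that is almost everywhere optimal on average over relabelings of the source letters (Theorem \ref{thm:main}).
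\item For $k\ge2$, redundancy bounded at almost every pair can also be achieved without knowing $k$ (Theorem \ref{thm:order}), or, for known $k$, with $O(n)$ arithmetic operations (Theorem \ref{thm:fast}).
\item With transition probabilities bounded away from zero, the minimax coefficient of $\frac12\log n$ is $b\kappa_1$ for $k=1$ (Theorem \ref{thm:minimax}). For large $k$ it is at least $(1-O(1/\log k))d$, although almost every pair has coefficient zero (Theorem \ref{thm:large}). Its exact value for a fixed $k\ge2$ is not determined here.
\end{itemize}
Sections \ref{sec:mix} and \ref{sec:two} present the algorithms, Section \ref{sec:ana} contains the proofs, and Section \ref{sec:ex} specializes the results to binary alphabets.

\section{Mixture-based universal compression}\label{sec:mix}

The source $\mathbf X$ takes values in $\mathcal A$, with $|\mathcal A|=a\ge2$, and the side information $\mathbf Y$ in $\mathcal B=\{0,\dots,b-1\}$, with $b\ge2$.
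Put $Z_t=(X_t,Y_t)$ and $\mathcal Z=\mathcal A\times\mathcal B$.
Let $\Theta_k$ be the set of strictly positive transition laws $\theta(z_{k+1}|z_1^k)$.
It is an open convex subset of an affine space of dimension $d=(ab)^k(ab-1)$, with the Euclidean distance and Lebesgue measure.
The stationary chain with transition law $\theta$ has distribution $P_\theta$.
A property is \emph{generic} if it holds outside the zero set of a polynomial that is not identically zero on $\Theta_k$. Generic properties hold almost everywhere.

Logarithms are natural unless a base is shown.
A \emph{code} assigns, for each $n$, numbers $W(x_1^n|y_1^n)\ge0$ whose sum over $x_1^n$ is at most one.
Every prefix code defines such a $W$, and arithmetic coding realizes the length $-\log_2W$ within two bits. We disregard this rounding and define the redundancy
\begin{align}
R_n(W,\theta)=\E_\theta\left[\log\frac{P_\theta(X_1^n|Y_1^n)}{W(X_1^n|Y_1^n)}\right]\ge0.
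\end{align}

A \emph{relabeling} is a map $(x,y)\mapsto(\sigma_y(x),y)$, where each $\sigma_y$ permutes $\mathcal A$.
Relabelings form a group $\Gamma$ of order $(a!)^b$. It acts on $\Theta_k$ by isometries and leaves the law of $\mathbf Y$ unchanged.

\subsection{Algorithm 1}
For a probability density $v$ on $\Theta_k$, define
\begin{align}
Q_v=\int P_\theta\,v(\theta)\,d\theta,\qquad W[v](x_1^n|y_1^n)=\frac{Q_v(x_1^n,y_1^n)}{Q_v(y_1^n)}.
\end{align}
Fix any positive, continuous, $\Gamma$-invariant density $w$, for example a product of Dirichlet$(\frac12)$ densities.
Algorithm \ref{alg:mix} uses the code $W_1=W[w]$. In effect, both ends update the prior with all of $Y_1^n$ before any source symbol is sent.

\begin{algorithm}[!t]
\caption{ }\label{alg:mix}
\begin{algorithmic}
\For{$t=1:n$}
\State Arithmetically encode $X_t$ with the probabilities $Q_w(\,\cdot\,|X_1^{t-1},Y_1^n)$.
\EndFor
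\end{algorithmic}
\end{algorithm}

\subsection{Algorithm 2}
Write $W_{1,k}$ for the code $W_1$ of order $k$. When the order is unknown, Algorithm \ref{alg:order} averages these codes.

\begin{algorithm}[!t]
\caption{ }\label{alg:order}
\begin{algorithmic}
\State Arithmetically encode $X_1^n$ with $W_2(\,\cdot\,|Y_1^n)=\sum_{k\ge0}\frac{1}{(k+1)(k+2)}W_{1,k}(\,\cdot\,|Y_1^n)$.
\end{algorithmic}
\end{algorithm}

\section{Two-part universal compression}\label{sec:two}

The next algorithms use the side information to form a list of candidate parameters. The compressor names a candidate $\theta$ and encodes with $P_\theta(\,\cdot\,|Y_1^n)$.
The probabilities $P_\theta(x_t|x_1^{t-1},y_1^n)$, $t\le n$, are obtained from the usual backward recursion in $O(n)$ arithmetic operations.

Let $L=2(ab)^k$. Denote by $F(\theta)$ the law of $Y_1^L$, which is a rational function of $\theta$. Denote by $\hat F$ the empirical law of the $n-L+1$ blocks of length $L$ in $Y_1^n$.

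\subsection{Algorithm 3}
Let $k\ge2$. In Algorithm \ref{alg:fast}, both ends solve $F(\theta)\approx\hat F$ on successively finer lattices. Only a relabeling remains to be sent. We call the resulting code $W_3$.

\begin{algorithm}[!t]
\caption{ }\label{alg:fast}
\begin{algorithmic}
\State Let $\hat\theta_0$ be the uniform transition law and $\epsilon_j=n^{-j/(2d)}$.
\For{$j=1:d$}
\State List the points of $\Theta_k$ within distance $\epsilon_{j-1}\log n$ of $\hat\theta_{j-1}$ on a cubic lattice of mesh $\epsilon_j$ through $\hat\theta_{j-1}$.
\State Let $\hat\theta_j$ be the first listed point that minimizes $|F(\cdot)-\hat F|$.
\EndFor
\State Among $P_{\sigma\hat\theta_d}(\,\cdot\,|Y_1^n)$, $\sigma\in\Gamma$, and the uniform law on $\mathcal A^n$, pick one that gives $X_1^n$ the largest probability.
\State Send its index and encode $X_1^n$ with it.
\end{algorithmic}
\end{algorithm}

\subsection{Algorithm 4}
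Fix $0<\delta<1/(ab)$, and let $\Theta_{k,\delta}$ consist of the transition laws with all entries at least $\delta$.
Algorithm \ref{alg:list}, with code $W_4$, is designed for the worst case over this class. It keeps every parameter that is consistent with the side information.

\begin{algorithm}[!t]
\caption{ }\label{alg:list}
\begin{algorithmic}
\State Let $\mathcal L_0$ be a smallest $n^{-1/2}$-net of $\Theta_{k,\delta}$.
\State Let $\mathcal L_1$ be a smallest $n^{-1/2}$-net of $\{\theta\in\Theta_{k,\delta}:|F(\theta)-\hat F|\le n^{-1/2}\log n\}$.
\State Choose $i\in\{0,1\}$ and $\theta\in\mathcal L_i$ to maximize $P_\theta(X_1^n|Y_1^n)/|\mathcal L_i|$.
\State Send $i$ and the index of $\theta$, and encode $X_1^n$ with $P_\theta(\,\cdot\,|Y_1^n)$.
\end{algorithmic}
\end{algorithm}

\section{Analysis}\label{sec:ana}

We first determine how much of $\theta$ is revealed by the side information, and convert the answer into the redundancy of Algorithm \ref{alg:mix} and a converse. The other algorithms follow.
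Throughout, $n$ is large. Constants $C,c>0$ and $0<\rho<1$ do not depend on $n$. They may depend on $a,b,k$, the prior, and the fixed parameter or compact set under discussion.

\subsection{Optimality of Algorithm \ref{alg:mix}}

Let $T_\theta$ be the transition matrix of the chain of $k$-blocks on $\mathcal Z^k$.
For $k\ge1$, call an element of $\mathcal B^k$ a \emph{context}, and regard $y_1^{k+1}$ as an \emph{edge} from $s=y_1^k$ to $t=y_2^{k+1}$.
The corresponding $a^k\times a^k$ submatrix of $T_\theta$ is denoted by $M_{st}$.
Its entry in row $x_1^k$ and column $x_2^{k+1}$ is $\theta(z_{k+1}|z_1^k)$, and its other entries vanish.
Thus $M_{st}$ splits into $a\times a$ blocks, one for each value of $x_2^k$.
Let $\pi_s$ be the row vector $P_\theta[X_1^k=\cdot\,,Y_1^k=s]$.
A word $u$ that starts with the context $s$ has probability $\pi_sM_u\one$, where $M_u$ is the product of the matrices along its edges.

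The change of basis in the first lemma is classical \cite{G1959,IAK1992}. We check that it applies generically to our model.

\begin{lemma}\label{lem:gauge}
Let $k\ge1$ and let $\theta$ be generic. Suppose that a stationary chain with transition law $\theta'$ in the closure of $\Theta_k$ gives $Y_1^L$ the law $F(\theta)$. Then it gives $\mathbf Y$ the same law as $\theta$ does, and there are invertible matrices $G_s$ such that
\begin{align}
G_s\one=\one,\qquad M'_{st}=G_s^{-1}M_{st}G_t\quad\text{for every edge.}\label{eqn:gauge}
\end{align}
\end{lemma}
\begin{proof}
To each word associate the vector of its conditional probabilities given the initial state, under both chains. These vectors have $2(ab)^k=L$ coordinates, and prepending a letter acts on them linearly. Their span over words of length at most $j$ therefore grows strictly with $j$ until it stabilizes, which happens by $j=L$. The difference of the two word probabilities is a linear functional of the vector. It vanishes up to length $L$, hence on all words.

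Call $\theta$ \emph{minimal} if, for each context $s$, the columns $M_u\one$ with $u$ starting at $s$ span $\mathbb R^{a^k}$, and so do the rows $\pi_{s'}M_u$ with $u$ running from any $s'$ to $s$.
We show that this is generic.
Since $b\ge2$, the blocks of a single $M_{st}$ are unconstrained on the affine hull of $\Theta_k$. In particular, all $M_{st}$ are generically invertible.
Let $M$ be the matrix of the loop at $0^k$. The polynomial $\det[\one,M\one,\dots,M^{a^k-1}\one]$ equals $\pm1$ when $M$ is the adjacency matrix of a Hamiltonian path in the de Bruijn graph on $\mathcal A^k$.
Hence the columns generically span at $0^k$, and by invertibility they span at every context.
After division by the entries of $\pi_s$, the rows are the columns of the time-reversed chain. Time reversal is a rational involution of $\Theta_k$, so the rows also span generically.

For minimal $\theta$, choose at each $s$ words whose rows form an invertible matrix $\mathsf U_s$, and words whose columns form an invertible matrix $\mathsf V_s$. Form $\mathsf U'_s,\mathsf V'_s$ from the same words under $\theta'$. Equality of word probabilities gives
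\begin{align*}
\mathsf U_s\mathsf V_s=\mathsf U'_s\mathsf V'_s,\qquad \mathsf U_sM_{st}\mathsf V_t=\mathsf U'_sM'_{st}\mathsf V'_t,\qquad \mathsf U_s\one=\mathsf U'_s\one.
\end{align*}
So $G_s=\mathsf U_s^{-1}\mathsf U'_s=\mathsf V_s(\mathsf V'_s)^{-1}$ satisfies \eqref{eqn:gauge}.
\end{proof}

For $k=1$, every $G_s$ near the identity with $G_s\one=\one$ is admissible. For $k\ge2$, the matrices $M'_{st}$ must also keep their pattern of zeros. The next theorem shows that this leaves only finitely many choices.

\begin{theorem}\label{thm:ident}
The maximal rank of the derivative of $F$ on $\Theta_k$ is $r=d-\kappa_k$, with $\kappa_k$ as in \eqref{eqn:kappa}.
If $k\ge2$ and $\theta$ is generic, the stationary chains of order $k$ on $\mathcal Z$, positive or not, that give $Y_1^L$ the law $F(\theta)$ are exactly the $(a!)^b$ distinct relabelings of $\theta$.
\end{theorem}
\begin{proof}
The maximal rank $r$ is attained at generic $\theta$, and there the fiber of $F$ is locally a manifold of dimension $d-r$.
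For $k=0$ we have $r=b-1$.
For $k=1$, any matrices $G_y$ near the identity with $G_y\one=\one$ define through \eqref{eqn:gauge} a point $\theta'\in\Theta_1$. Its stationary vectors are $\pi_yG_y$, so $F(\theta')=F(\theta)$.
The smooth map $\theta'\mapsto(\mathsf U_y^{-1}\mathsf U'_y)_y$ recovers these matrices, and by Lemma \ref{lem:gauge} all nearby points of the fiber arise in this way. Hence $d-r=b\,a(a-1)$.

Let $k\ge2$. It suffices to prove the second assertion, since a finite fiber forces $r=d$.
The relabelings of a generic $\theta$ are distinct, because each $\sigma\ne\mathrm{id}$ fixes only a proper affine subspace.
Take $\theta'$ and $G_s$ as in Lemma \ref{lem:gauge}.

\emph{Step 1: the pattern of zeros.}
For $\xi\in\mathcal A^{k-1}$, let $A_\xi$ and $B_\xi$ be the coordinate projections onto $\{x_1^{k-1}=\xi\}$ and $\{x_2^k=\xi\}$.
Then $B_\xi M_{st}=M_{st}A_\xi$, and the same holds for $M'_{st}$.
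With $A^s_\xi=G_sA_\xi G_s^{-1}$ and $B^s_\xi=G_sB_\xi G_s^{-1}$, we obtain
\begin{align}
B^s_\xi M_{st}=M_{st}A^t_\xi.\label{eqn:inter}
\end{align}
For fixed $s$, all $A^s_\xi$ and $B^s_\xi$ are commuting projections of rank $a$, and each of the two families sums to the identity.

\emph{Step 2: two generic matrices.}
Fix $s=y_1^k$. Let $s'$ differ from $s$ only in its first letter, and let $t,t'$ be $y_2^k$ followed by $0$ and by $1$.
Let $s''$ differ from $s$ only in its last letter, and let $u,u'$ be $y_1^{k-1}$ preceded by $0$ and by $1$. Put
\begin{align*}
K=M_{st}\,(M_{s't}^{-1}M_{s't'})\,M_{st'}^{-1},\qquad K'=(M_{us}^{-1}M_{us''})\,M_{u's''}^{-1}M_{u's}.
\end{align*}
Four applications of \eqref{eqn:inter} show that $K$ commutes with every $B^s_\xi$, and that $K'$ commutes with every $A^s_\xi$.
Moreover, $K$ is block diagonal with $a\times a$ blocks indexed by $x_2^k$, and $K'$ with blocks indexed by $x_1^{k-1}$.

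On the affine hull of $\Theta_k$, the blocks of either parenthesized factor can be arbitrary invertible matrices $N$ with $(I+N)\one\ne0$.
Indeed, choose an invertible $N_0$ with $N_0(I+N)\one=\one$, give the two edges the blocks $N_0$ and $N_0N$, and give zero blocks to the other edges that leave the same context.
The remaining factors belong to edges that leave a different context, so they are unaffected.
Hence, for generic $\theta$, the blocks of $K$ have any prescribed generic property of tuples of matrices, and so do those of $K'$.

Work over $\mathbb C$. A \emph{spectral projection} of a block is a sum of some of its eigenprojections, and it is \emph{proper} if it is neither $0$ nor $I$. We use three properties of a tuple of blocks:
\begin{enumerate}
\item[(P1)] All $a^k$ eigenvalues are distinct.
\item[(P2)] A proper spectral projection of a block has no zero entry.
\item[(P3)] No diagonal entry of a proper spectral projection of one block equals a diagonal entry of any spectral projection of another block.
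\end{enumerate}
To see that they are generic, write each block as $V\Lambda V^{-1}$ with $\Lambda$ diagonal. Its proper spectral projections are $V\Pi V^{-1}$, with $\Pi$ a nonscalar diagonal $0$--$1$ matrix. Each entry of $V\Pi V^{-1}$ is a nonconstant rational function of $V$, and different blocks have independent $V$.
So the properties hold on a nonempty Euclidean open set of complex tuples. The set where they fail is constructible and misses this open set, so it lies in a proper algebraic set.

\emph{Step 3: $G_s$ is a permutation matrix.}
Let $E$ be any $B^s_\xi$ and $E'$ any $A^s_{\xi'}$.
By (P1), $E$ is a direct sum of spectral projections of the blocks of $K$, and $E'$ is such a sum for $K'$.
Fix the middle letters $x_2^{k-1}$, of which there are none if $k=2$. Consider the $a^2$ remaining coordinates $(i,j)=(x_1,x_k)$.
Both projections preserve their span. There $E$ acts on the index $i$ through blocks $E_j$, and $E'$ acts on $j$ through blocks $E'_i$.
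The entry $((i,j),(i,j'))$ of $EE'-E'E=0$ reads
\begin{align}
E'_i(j,j')\,\big(E_j(i,i)-E_{j'}(i,i)\big)=0.\label{eqn:comm}
\end{align}
Suppose that some $E'_i$ is proper. By (P2) and \eqref{eqn:comm}, $E_j(i,i)$ does not depend on $j$. By (P3) no $E_j$ is proper, so they are all $0$ or all $I$.
This applies to every $E=B^s_\xi$. Since these sum to the identity, one of them has rank at least $a^2>a$, a contradiction.

Thus no block of any $A^s_\xi$ is proper, and these matrices are diagonal. Symmetrically, all $B^s_\xi$ are diagonal.
Because $k\ge2$, every rank-one coordinate projection is a product $A_\xi B_{\xi'}$. Its conjugate by $G_s$ is therefore diagonal of rank one.
So $G_s$ has one nonzero entry in each row and column, and $G_s\one=\one$ makes these entries equal to one.

\emph{Step 4: the permutation is a relabeling.}
We now have a permutation of $\mathcal Z^k$ that preserves $y$-components and carries $T_{\theta'}$ to $T_\theta$.
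Counting nonzero entries shows that $\theta'$ is positive, so the permutation is an automorphism of the de Bruijn graph on $\mathcal Z^k$.
It permutes the vertices $z^k$ that carry loops, and this defines $\sigma\in\Gamma$.
A vertex ends with $z$ if and only if it reaches $z^k$ in at most $k-1$ steps. Its $i$-th letter is the last letter of any vertex $k-i$ steps before it.
Hence the automorphism applies $\sigma$ to every letter.
\end{proof}

We next need two estimates for both $U=Y$ and $U=Z$. Put
\begin{align*}
\lambda_n(\theta)=\log P_\theta(U_1^n),\qquad S_n=n^{-1/2}\nabla\lambda_n(\theta).
\end{align*}
Estimates of the first kind are standard for hidden Markov likelihoods \cite{BP1966,BRR1998}. We give the proof for the present model.

\begin{lemma}\label{lem:reg}
(i) Uniformly in the sample and on compact subsets of $\Theta_k$, the first three derivatives of $\lambda_n$ are $O(n)$, and for $m<t$,
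\begin{align}
|P_\theta(y_t|y_1^{t-1})-P_\theta(y_t|y_{t-m}^{t-1})|\le C\rho^m.\label{eqn:forget}
\end{align}
(ii) Under $P_\theta$, $-\nabla^2\lambda_n(\theta)/n$ converges in $L^1$ to a deterministic matrix $J_U(\theta)$, the Fisher information rate. Also $\E_\theta|S_n|^4\le C$ and $\E_\theta[S_nS_n^{\top}]\to J_U(\theta)$.
\end{lemma}
\begin{proof}
For $U=Z$, we have $\lambda_n=\sum_t\varphi_t$, where each $\varphi_t$ is smooth in $\theta$ and depends on at most $k+1$ consecutive letters. Its gradient is a martingale with bounded increments. The assertions follow from the ergodic theorem, Azuma's inequality and the identity $\E[S_nS_n^\top]=-\E[\nabla^2\lambda_n]/n$.

Given $Y_1^n$, the source is an inhomogeneous chain of order $k$. Its transition probabilities are at least $c$, because changing one source letter changes the joint probability by a bounded factor. By Doeblin's coupling it forgets its state at a rate $\rho^m$.
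This gives \eqref{eqn:forget}, as both terms are averages of the probability of $y_t$ given $y_{t-m}^{t-1}$ and $x_{t-m}^{t-m+k-1}$.

For $U=Y$, differentiating $\log\sum_{x_1^n}\exp\sum_t\varphi_t$ gives
\begin{align*}
\nabla\lambda_n=\sum_t\E[\nabla\varphi_t|Y_1^n],\qquad
\nabla^2\lambda_n=\sum_t\E[\nabla^2\varphi_t|Y_1^n]+\sum_{t,t'}\operatorname{Cov}(\nabla\varphi_t,\nabla\varphi_{t'}|Y_1^n).
\end{align*}
The third derivative is a similar sum of conditional means, covariances and third central moments.
Each covariance or third central moment is $O(\rho^m)$, where $m$ is the largest gap between its consecutive time indices. Summing proves (i).

Discarding lags above $m$ changes $\nabla^2\lambda_n/n$ by $O(\rho^m)$.
In each remaining term, replace $Y_1^n$ by the two-sided process $\mathbf Y$. By stationarity and martingale convergence, the $L^1$ error tends to zero as $\min(t,n-t)\to\infty$.
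The ergodic theorem applies to the new terms, and letting $m\to\infty$ proves the convergence of the Hessian.
The score of $Y_1^n$ is the conditional mean of the score of $Z_1^n$, so the fourth moment bound follows from Jensen's inequality. The last assertion follows from the same identity as before.
\end{proof}

The Hessian bound gives, for $\theta,\theta'$ in a compact convex subset of $\Theta_k$ and every $y_1^n$,
\begin{align}
D(P_\theta^U\|P_{\theta'}^U)\le Cn|\theta-\theta'|^2,\qquad
D\big(P_\theta(\cdot|y_1^n)\,\|\,P_{\theta'}(\cdot|y_1^n)\big)\le Cn|\theta-\theta'|^2,\label{eqn:kl}
\end{align}
where a superscript $U$ denotes the law of $U_1^n$. Indeed, both divergences attain their minimum, zero, at $\theta'=\theta$.

Let $F_U$ and $\hat F_U$ be the true and empirical laws of $L$-blocks of $U$, so that $F_Y=F$. For a fixed $\theta$, put
\begin{align*}
\Delta=1+\sqrt n\,|\hat F_U-F_U(\theta)|.
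\end{align*}
The second bound below is uniform even over slowly mixing alternatives.

\begin{lemma}\label{lem:test}
Let $p\ge1$. Then $\E_\theta[\Delta^p]\le C$, uniformly on compact subsets of $\Theta_k$. For generic $\theta$,
\begin{align}
\E_{\theta'}[\Delta^{-p}]\le C\big(1+\sqrt n\,|F_U(\theta')-F_U(\theta)|\big)^{-p}\quad\text{for all }\theta'\in\Theta_k.\label{eqn:test}
\end{align}
Let $\mathcal O=\{\theta\}$ if $U=Z$, and $\mathcal O=\Gamma\theta$ if $U=Y$ and $k\ge2$. In these two cases, for generic $\theta$, $J_U(\theta)$ is positive definite and
\begin{align}
|F_U(\theta')-F_U(\theta)|\ge c\,\dist(\theta',\mathcal O)\quad\text{for all }\theta'\in\Theta_k.\label{eqn:sep}
\end{align}
\end{lemma}
\begin{proof}
Let $\Phi(\mu,\theta')$ be the law of $U_1^L$ when $Z_1^k$ has law $\mu$ and the transition law is $\theta'$. On the closure of $\Theta_k$ define the continuous function
\begin{align*}
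\psi(\theta')=\min_\mu\big\{|\Phi(\mu,\theta')-F_U(\theta)|+|\mu T_{\theta'}-\mu|\big\}.
\end{align*}
Under $P_{\theta'}$ and for $k<m\le L$, the count of a word $z_1^m$ minus $\theta'(z_m|z_{m-k}^{m-1})$ times the count of $z_1^{m-1}$ is a martingale with increments bounded by one.
Hence the empirical law $\hat\mu$ of $k$-blocks satisfies
\begin{align}
|\hat F_U-\Phi(\hat\mu,\theta')|+|\hat\mu T_{\theta'}-\hat\mu|\le\zeta/\sqrt n,\label{eqn:mart}
\end{align}
where all moments of $\zeta$ are bounded uniformly in $n$ and $\theta'$.
If $1$ is a simple eigenvalue of $T_{\theta'}$, then $T_{\theta'}-I$ is injective on row vectors of sum zero. In that case the distance from $\mu$ to the stationary law is at most $C|\mu T_{\theta'}-\mu|$, locally uniformly in $\theta'$. Taking $\theta'=\theta$ in \eqref{eqn:mart} proves the first assertion.

Now let $\theta$ be generic. If $\psi(\theta')=0$, then $T_{\theta'}$ is similar to $T_\theta$. This is trivial if $U=Z$ or $k=0$, and is Lemma \ref{lem:gauge} otherwise.
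So $1$ is a simple eigenvalue on the compact set $\{\psi=0\}$, and near this set
\begin{align*}
|F_U(\theta')-F_U(\theta)|\le C\psi(\theta').
\end{align*}
Elsewhere $\psi\ge c$, so this inequality holds on all of $\Theta_k$.
With \eqref{eqn:mart} it gives $1+\sqrt n|F_U(\theta')-F_U(\theta)|\le C\Delta(1+\zeta)$, and \eqref{eqn:test} follows.

In the two stated cases, the derivative of $F_U$ is injective on $\mathcal O$, and $\{\psi=0\}=\mathcal O$. For $U=Y$ this is Theorem \ref{thm:ident}.
The first fact gives \eqref{eqn:sep} near $\mathcal O$. The second gives it elsewhere, since $\psi(\theta')\le|F_U(\theta')-F_U(\theta)|$.
Finally, $\hat F_U$ is unbiased, so $\partial_hF_U=\E_\theta[(\hat F_U-F_U)\,\partial_h\lambda_n]$. The Cauchy--Schwarz inequality yields $|\partial_hF_U|^2\le C\,h^\top J_Uh$.
\end{proof}

We can now evaluate the two mixtures. Part (i) below is the formula of Clarke and Barron \cite{CB1990} in our setting.

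\begin{lemma}\label{lem:mix}
(i) Consider either case of \eqref{eqn:sep}. Let $v\le Cw$ be a $\Gamma$-invariant density, and let $\theta$ be a generic Lebesgue point of $v$ with $v(\theta)>0$. Then
\begin{align}
D(P_\theta^U\|Q_v^U)=\frac d2\log\frac n{2\pi e}+\frac12\log\det J_U(\theta)-\log\big(|\mathcal O|\,v(\theta)\big)+o(1).\label{eqn:cb}
\end{align}
(ii) For every $k$ and almost every $\theta$, $D(P_\theta^Y\|Q_w^Y)=\frac r2\log n+O(1)$, where $r=d-\kappa_k$.
\end{lemma}
\begin{proof}
Take $p=d+1$.

(i) Put $\Lambda_n=n^{d/2}Q_v(U_1^n)/P_\theta(U_1^n)$. Write $\Lambda_n=\Lambda_n'+\Lambda_n''$, where $\Lambda_n'$ is the contribution of the balls of radius $\beta/\sqrt n$ around the points of $\mathcal O$.
By invariance these balls contribute equally. Taylor's formula, Lemma \ref{lem:reg} and the Lebesgue point property give
\begin{align*}
\Lambda_n'=|\mathcal O|\,v(\theta)\int_{|h|\le\beta}\exp\Big(h^\top S_n-\tfrac12h^\top J_Uh\Big)\,dh+o_P(1).
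\end{align*}
The density $v$ is bounded near $\mathcal O$ and integrable elsewhere. Hence \eqref{eqn:test} and \eqref{eqn:sep} give
\begin{align*}
\E_\theta[\Delta^{-p}\Lambda_n'']=n^{d/2}\int_{\dist(\theta',\mathcal O)>\beta/\sqrt n}v(\theta')\,\E_{\theta'}[\Delta^{-p}]\,d\theta'\le\frac C\beta+\frac C{\sqrt n},
\end{align*}
and likewise $\E_\theta[\Delta^{-p}\Lambda_n]\le C$.
As $\Delta$ and $S_n$ are tight, letting $\beta\to\infty$ after $n\to\infty$ yields
\begin{align}
\log\Lambda_n=\log\frac{|\mathcal O|\,v(\theta)(2\pi)^{d/2}}{\sqrt{\det J_U}}+\tfrac12S_n^\top J_U^{-1}S_n+o_P(1).\label{eqn:lap}
\end{align}
The variables $\log\Lambda_n$ are uniformly integrable, because
\begin{align*}
-|S_n|-C\le\log\Lambda_n\le\log(1+\Delta^{-p}\Lambda_n)+p\log\Delta,
\end{align*}
where the lower bound comes from integrating over $|h|\le1$ only. The variables $|S_n|^2$ are uniformly integrable too, and $\E[S_n^\top J_U^{-1}S_n]\to d$. Taking expectations in \eqref{eqn:lap} proves \eqref{eqn:cb}.

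(ii) Let $\theta$ be generic. The points within $n^{-1/2}$ of a small fixed piece of the fiber of $F$ through $\theta$ have prior mass at least $cn^{-r/2}$.
All points of the fiber give $\mathbf Y$ the same law, so \eqref{eqn:kl} shows that $D(P^Y_\theta\|P^Y_{\theta'})\le C$ on this set. Restricting the mixture to it and using convexity proves the upper bound.

For the lower bound, let $\nu$ be the image of the prior under $F$.
For a finite Borel measure $\nu$, the set of $f$ with $\limsup_{\eta\to0}\eta^{-r}\nu\{f':|f'-f|\le\eta\}=\infty$ has zero $r$-dimensional Hausdorff measure \cite[Theorem 6.9]{M1995}.
Near a generic point, $F$ is a submersion onto an $r$-dimensional manifold, so the preimage of that set is null.
Thus, for almost every $\theta$, the ball of radius $\eta$ around $F(\theta)$ has $\nu$-measure at most $C\eta^r$ for all $\eta>0$.
Summing \eqref{eqn:test} over dyadic shells gives $\E_{Q_w}[\Delta^{-p}]\le Cn^{-r/2}$. The variational inequality for relative entropy now gives
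\begin{align*}
D(P^Y_\theta\|Q_w^Y)\ge\E_\theta[\log\Delta^{-p}]-\log\E_{Q_w}[\Delta^{-p}]\ge\frac r2\log n-C.
\end{align*}
\end{proof}

The main result follows by subtracting the two divergences.

\begin{theorem}\label{thm:main}
Algorithm \ref{alg:mix} is optimal in the following sense. Let $W$ be any code.

(i) For every $k\ge0$ and almost every $\theta\in\Theta_k$,
\begin{align}
R_n(W_1,\theta)=\frac{\kappa_k}2\log n+O(1),\qquad
\limsup_{n\to\infty}\Big[R_n(W,\theta)-\frac{\kappa_k}2\log n\Big]>-\infty.
\end{align}

(ii) For every $k\ge2$ and generic $\theta\in\Theta_k$,
\begin{align}
\lim_{n\to\infty}R_n(W_1,\theta)=R_\infty(\theta)\triangleq b\log(a!)+\frac12\log\frac{\det J_Z(\theta)}{\det J_Y(\theta)}<\infty,\label{eqn:const}
\end{align}
and for almost every $\theta$,
\begin{align}
\limsup_{n\to\infty}\frac1{|\Gamma|}\sum_{\sigma\in\Gamma}R_n(W,\sigma\theta)\ge R_\infty(\theta).\label{eqn:conv}
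\end{align}
\end{theorem}
\begin{proof}
For every density $v$,
\begin{align}
R_n(W[v],\theta)=D(P_\theta^Z\|Q_v^Z)-D(P_\theta^Y\|Q_v^Y).\label{eqn:diff}
\end{align}
The assertions on $W_1$ follow from Lemma \ref{lem:mix} with $v=w$.

For the converses, note that $W[v]$ minimizes $\int v\,R_n(\cdot,\theta)\,d\theta$, since it is the conditional law under $Q_v$.
The first converse adapts the idea of Merhav and Feder \cite{MF1995}. Given $n$ and $\gamma>0$, let
\begin{align*}
\mathcal S=\{\theta:R_n(W,\theta)\le R_n(W_1,\theta)-\gamma\}.
\end{align*}
Suppose that its prior mass $w(\mathcal S)$ is positive, and put $v=w1_{\mathcal S}/w(\mathcal S)$. Since $Q_v\le Q_w/w(\mathcal S)$,
\begin{align*}
\gamma\le\int v\,\big[R_n(W_1,\theta)-R_n(W[v],\theta)\big]\,d\theta=D(Q_v^Z\|Q_w^Z)-D(Q_v^Y\|Q_w^Y)\le\log\frac1{w(\mathcal S)}.
\end{align*}
So $w(\mathcal S)\le e^{-\gamma}$ for every $n$. By Fatou's lemma, the set where $R_n(W,\theta)-R_n(W_1,\theta)\to-\infty$ has mass at most $e^{-\gamma}$ for every $\gamma$. This proves (i).

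Suppose that \eqref{eqn:conv} fails on a set of positive measure. Both sides are $\Gamma$-invariant.
So there are $\eta>0$, $n_0$ and an invariant set $\mathcal S$ of positive measure, on which $R_\infty$ is bounded and the average in \eqref{eqn:conv} is at most $R_\infty-\eta$ for all $n\ge n_0$.
With $v=w1_{\mathcal S}/w(\mathcal S)$,
\begin{align*}
\int v\,R_n(W[v],\theta)\,d\theta\le\int v\,R_n(W,\theta)\,d\theta\le\int v\,R_\infty\,d\theta-\eta\qquad(n\ge n_0).
\end{align*}
However, $v(\theta)$ cancels when \eqref{eqn:cb} is inserted in \eqref{eqn:diff}. Hence $R_n(W[v],\theta)\to R_\infty(\theta)$ almost everywhere on $\mathcal S$. Redundancy is nonnegative, so this contradicts Fatou's lemma.
\end{proof}

The first term of \eqref{eqn:const} pays for naming the relabeling. The second pays for the amount by which the pair locates $\theta$ more precisely than the side information does. The average in \eqref{eqn:conv} prevents a code from gaining by favoring one labeling in advance.

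\subsection{Algorithm \ref{alg:order}}

Ignorance of the order costs only a constant, and it is compatible with universality for stationary pairs.

\begin{theorem}\label{thm:order}
For every $k$ and almost every $\theta\in\Theta_k$, $R_n(W_2,\theta)\le\frac{\kappa_k}2\log n+O(1)$. For every jointly stationary pair, $\frac1n\E[-\log W_2(X_1^n|Y_1^n)]\to H(\mathbf X|\mathbf Y)$.
\end{theorem}
\begin{proof}
The first claim follows from $W_2\ge W_{1,k}/((k+1)(k+2))$.
For the second, fix $k$, $\theta\in\Theta_k$ and $\eta>0$. Integrating over a small ball around $\theta$ gives $Q_w(z_1^n)\ge ce^{-n\eta}P_\theta(z_1^n)$. Also $\E[-\log Q_w(Y_1^n)]\ge H(Y_1^n)$.
Optimizing over $\theta$ and $\eta$ bounds the upper limit of the rate by $H(Z_{k+1}|Z_1^k)-H(\mathbf Y)$, which tends to $H(\mathbf X|\mathbf Y)$ as $k\to\infty$. No code has expected length below $H(X_1^n|Y_1^n)$.
\end{proof}

\subsection{Algorithm \ref{alg:fast}}

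\begin{theorem}\label{thm:fast}
Fix $a$, $b$ and $k\ge2$. Algorithm \ref{alg:fast} computes its coding probabilities in $O(n)$ arithmetic operations, and $R_n(W_3,\theta)=O(1)$ for generic $\theta\in\Theta_k$.
\end{theorem}
\begin{proof}
Each of the $d$ rounds evaluates a fixed rational function at $O(n^{1/2}\log^dn)$ points. Computing $\hat F$ and running the $|\Gamma|$ backward recursions takes $O(n)$ operations.

Let $\mathcal E$ be the event $|\hat F-F(\theta)|\le\epsilon_{d-1}$. By Lemma \ref{lem:test} with $p=4d$, its complement has probability $O(n^{-2})$. On $\mathcal E$ we claim that, for $1\le j\le d$,
\begin{align*}
\dist(\hat\theta_j,\Gamma\theta)\le C\big(\epsilon_j+|\hat F-F(\theta)|\big).
\end{align*}
The first search region covers $\Theta_k$. For $j\ge2$, induction places $\hat\theta_{j-1}$ within $2C\epsilon_{j-1}$ of $\Gamma\theta$. In either case, round $j$ lists a point within $O(\epsilon_j)$ of $\Gamma\theta$.
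Thus $|F(\hat\theta_j)-F(\theta)|\le O(\epsilon_j)+2|\hat F-F(\theta)|$, and \eqref{eqn:sep} proves the claim.

On $\mathcal E$, some $\sigma$ depending only on $Y_1^n$ and $\theta$ therefore has $|\sigma\hat\theta_d-\theta|\le C\Delta/\sqrt n=o(1)$. Use this candidate on $\mathcal E$ and the uniform law elsewhere. By \eqref{eqn:kl},
\begin{align*}
R_n(W_3,\theta)\le\log(|\Gamma|+1)+C\,\E_\theta[\Delta^2]+n\log a\cdot O(n^{-2})=O(1).
\end{align*}
\end{proof}

\subsection{Optimality of Algorithm \ref{alg:list}}

We turn to the minimax redundancy
\begin{align*}
R_n^*=\inf_W\sup_{\theta\in\Theta_{k,\delta}}R_n(W,\theta),
\end{align*}
for which the exceptional parameters matter.
Let $m_k=(ab)^kb(a-1)$. This is the dimension of the subfamily in which $Y_t$ is uniform and independent of the past of the pair.
For $k=1$, the next lemma shows that no other law of the side information leaves essentially more ambiguity. Its proof exposes Gaussian matrices one direction at a time, as in their reduction to tridiagonal form \cite{DE2002}.

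\begin{lemma}\label{lem:cover}
For every $f$ and $0<\eta<1/3$, the set $\{\theta\in\Theta_{1,\delta}:|F(\theta)-f|\le\eta\}$ can be covered by $C\eta^{-m_1}\log^C(1/\eta)$ balls of radius $\eta$, where $C$ does not depend on $f$ or $\eta$.
\end{lemma}
\begin{proof}
We specify $\theta$ to accuracy $O(\eta)$ in three stages.

First specify the stationary vectors $\pi_y$, whose entries are at least $\delta$. Their sums are determined by $f$ within $O(\eta)$, so there are $O(\eta^{-b(a-1)})$ choices. Fix one.

Next, for each $h\in\{1,\dots,b-1\}$, specify the $b$ matrices $M_{y,y+h}$, with addition modulo $b$. Define row vectors
\begin{align*}
\alpha_{0,y}=\pi_y,\qquad\alpha_{j+1,y+h}=\alpha_{j,y}M_{y,y+h}.
\end{align*}
The $ab$ numbers $\alpha_{j,y}\one$, $1\le j\le a$, approximate probabilities of words of length at most $a+1\le L$. So each lies in a prescribed interval of length $O(\eta)$.
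We claim that the matrices in a fixed bounded set that satisfy these conditions have volume at most
\begin{align}
C\big(\eta^a\log^{a-1}(1/\eta)\big)^b.\label{eqn:vol}
\end{align}

It suffices to bound the probability of the conditions when all entries are independent standard Gaussians.
For $j<a$, let $r_{j,y}$ be the distance from $\alpha_{j,y}$ to the span of $\alpha_{0,y},\dots,\alpha_{j-1,y}$.
The vectors of levels at most $j$ reveal $M_{y,y+h}$ only on that span. Conditionally on them,
\begin{align*}
\alpha_{j+1,y+h}=\beta_{j,y}+r_{j,y}\,g_{j,y},
\end{align*}
where $\beta_{j,y}$ is a known vector in $\mathcal V=\operatorname{span}(\alpha_{0,y+h},\dots,\alpha_{j,y+h})$, and the $g_{j,y}$ are standard Gaussian vectors, independent over $y$.
Hence $r_{j+1,y+h}=r_{j,y}\chi_{j+1,y+h}$, where $\chi_{j+1,y+h}$ is the length of the component of $g_{j,y}$ orthogonal to $\mathcal V$. It is a chi variable with $a-j-1$ degrees of freedom, independent of the earlier levels and of the component in $\mathcal V$.

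The space $\mathcal V$ contains the nonnegative vector $\pi_{y+h}$, so the projection of $\one^\top$ onto it has length at least one.
Given the earlier levels and all the chi variables, the condition on $\alpha_{j+1,y+h}\one$ therefore has probability at most $\min\{1,C\eta/r_{j,y}\}$, independently over $y$.
Multiply these bounds and group them along the $b$ paths $y,y+h,y+2h,\dots$. The probability is at most the $b$-th power of
\begin{align*}
\E\prod_{j=0}^{a-1}\min\Big\{1,\frac{C\eta}{\chi_1\cdots\chi_j}\Big\}
\le\mathbb P\big[\min_i\chi_i<\eta^a\big]+C\eta^a\prod_{i=1}^{a-1}\E\big[\chi_i^{-(a-i)};\,\chi_i\ge\eta^a\big],
\end{align*}
where the $\chi_i$ are independent with $a-i$ degrees of freedom. The density of $\chi_i$ is at most $Cx^{a-i-1}$. So the first term is $O(\eta^a)$, and each expectation on the right is $O(\log(1/\eta))$. This proves \eqref{eqn:vol}.

The $\eta$-neighborhood of the admissible matrices satisfies the same conditions with a larger constant. Dividing \eqref{eqn:vol} by $\eta^{a^2b}$ thus leaves $C\eta^{-ab(a-1)}\log^C(1/\eta)$ choices for each $h$.

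Finally, specify the upper left $(a-1)\times(a-1)$ corner of each $M_{yy}$. Normalization and stationarity determine $M_{yy}\one$ and $\pi_yM_{yy}$ within $O(\eta)$, and hence the other entries. The total exponent is
\begin{align*}
b(a-1)+(b-1)\,ab(a-1)+b(a-1)^2=ab^2(a-1)=m_1.
\end{align*}
\end{proof}

\begin{theorem}\label{thm:minimax}
For every $k$ and $0<\delta<1/(ab)$,
\begin{align*}
\frac{m_k}2\log n-O(\log\log n)\le R_n^*\le\sup_{\theta\in\Theta_{k,\delta}}R_n(W_4,\theta)\le\frac d2\log n+O(1).
\end{align*}
For $k=1$, both middle terms equal $\frac12ab^2(a-1)\log n+O(\log\log n)$.
\end{theorem}
\begin{proof}
By \eqref{eqn:kl}, coding with a point within $n^{-1/2}$ of $\theta$ costs $O(1)$ for every $y_1^n$. Since $|\mathcal L_0|=O(n^{d/2})$, the general upper bound follows.
For $k=1$, apply Lemma \ref{lem:cover} with $\eta=n^{-1/2}\log n$ and subdivide each ball. This gives $|\mathcal L_1|\le Cn^{m_1/2}\log^Cn$.
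By Lemma \ref{lem:test}, the set defining $\mathcal L_1$ misses $\theta$ with probability $O(\log^{-2}n)$, and in that event $\mathcal L_0$ costs $O(\log n)$. This proves the upper bound for $k=1$.

For the lower bound, let $\mathcal S\subset\Theta_{k,\delta}$ have pairwise distances at least $n^{-1/2}\log n$, and draw $\theta$ uniformly from $\mathcal S$.
On $\Theta_{k,\delta}$, $\theta$ is a Lipschitz function of $F_Z(\theta)$. By Lemma \ref{lem:test}, it can be recovered from $Z_1^n$ with error probability $O(\log^{-2}n)$.
Since $\log|\mathcal S|=O(\log n)$, Fano's inequality gives
\begin{align}
R_n^*\ge I(\theta;X_1^n|Y_1^n)=I(\theta;Z_1^n)-I(\theta;Y_1^n)\ge\log|\mathcal S|-\max_{\theta\in\mathcal S}D(P_\theta^Y\|\mathrm{Unif}(\mathcal B^n))-O(1).\label{eqn:fano}
\end{align}
Take a grid in the subfamily $\theta(x,y|z_1^k)=\frac1b\,p(x|z_1^k,y)$. There the divergence vanishes, and $|\mathcal S|\ge c(\sqrt n/\log n)^{m_k}$.
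\end{proof}

One might expect $m_k$ to give the minimax coefficient for every order. The ratio $m_k/d=b(a-1)/(ab-1)$ is less than one and independent of $k$, so the last theorem refutes this.

\begin{theorem}\label{thm:large}
There is a constant $C_0$, depending only on $b$, such that for all $k\ge2$ and $0<\delta<1/(ab)$,
\begin{align*}
\liminf_{n\to\infty}\frac{R_n^*}{\log n}\ge\Big(1-\frac{C_0}{\log k}\Big)\frac d2.
\end{align*}
\end{theorem}
\begin{proof}
We construct many small perturbations of the uniform law whose effects on $\mathbf Y$ cancel to high order.
For an integer $q\ge3$, put $\tau_0=1$ and $\tau_j=\lceil(2+\log_2b)\tau_{j-1}+2\log_2q\rceil$, so that
\begin{align}
(2ab)^{\tau_{j-1}}a^{-\tau_j}\le q^{-2}.\label{eqn:tau}
\end{align}
The number $\tau_q$ grows at most exponentially in $q$. For large $k$ we can therefore take $q\ge c_0\log k$ with $2\tau_q\le k$, where $c_0>0$ depends only on $b$. The remaining values of $k$ are covered by enlarging $C_0$.

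Let $\epsilon=n^{-1/(2q)}$ and consider
\begin{align*}
\theta(z_k|z_0^{k-1})=\frac{1+\epsilon\,g(z_0^k)}{ab},\qquad\sum_{z_k}g(z_0^k)=0.
\end{align*}
The function $g$ splits into parts $g_s$, one for each context $s=y_0^{k-1}$, each in a space of dimension $d/b^k$. We keep every $g_s$ in the unit ball, so $\theta\in\Theta_{k,\delta}$ for large $n$.

Impose two sets of conditions. First, $g_s=0$ whenever $s$ has a period at most $\tau_q$. This removes at most $2b^{\tau_q-k}d\le d/q$ dimensions.
Second, for $1\le j\le q$, for all times $0=t_1<\dots<t_j<\tau_{j-1}$, and for all $y_0^{k+t_j}$ and $x_{\tau_j}^{k+t_j}$, require
\begin{align}
\sum_{x_0^{\tau_j-1}}\ \prod_{i=1}^jg(z_{t_i}^{t_i+k})=0.\label{eqn:cancel}
\end{align}
For each $j$ there are at most $2^{\tau_{j-1}}b^{k+\tau_{j-1}}a^{k+\tau_{j-1}-\tau_j}$ equations. By \eqref{eqn:tau} there are at most $d/q$ in all.

These nonlinear equations have many real solutions.
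If two factors in \eqref{eqn:cancel} use the same context, that context has a period less than $\tau_q$, and the equation holds already.
Otherwise the equation is homogeneous and linear in each $g_s$ that occurs in it.
Order the contexts, assign each equation to the last context occurring in it, and choose the $g_s$ successively.
Given the earlier choices, each $g_s$ ranges over a linear subspace. The codimensions have bounds that do not depend on those choices and that sum to at most $2d/q$.
The unit ball of an $m$-dimensional space contains at least $\gamma^{-m}$ points at mutual distances at least $\gamma$.
Taking $\gamma=\log n/(\epsilon\sqrt n)$, we obtain a set $\mathcal S$ of solutions, separated as required in \eqref{eqn:fano}, with
\begin{align}
\log|\mathcal S|\ge\Big(1-\frac2q\Big)\Big(1-\frac1q\Big)\frac d2\log n-O(\log\log n).\label{eqn:size}
\end{align}

It remains to bound the divergence in \eqref{eqn:fano}.
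For any side information string and \emph{any} times $t_1<\dots<t_j$ with $1\le j\le q$, the product $\prod_ig(z_{t_i}^{t_i+k})$ averages to zero over the source letters.
To see this, shift so that $t_1=0$. Let $i$ be the first index with $t_{i+1}\ge\tau_i$, or $i=j$ if there is none. Then $t_i<\tau_{i-1}$, and the factors after the $i$-th do not involve $x_0^{\tau_i-1}$. Summing over these letters gives zero by \eqref{eqn:cancel}.

Let $m=\lceil C\log n\rceil$, and start the chain from a uniform state at time $-m$.
In the expansion of $\prod(1+\epsilon g)$ up to time $m+1$, all terms of degrees $1,\dots,q$ disappear on summing over the source letters.
So every word $y_1^\ell$ with $\ell\le m+1$ has probability $b^{-\ell}(1+O((m\epsilon)^{q+1}))$.
Passing to the stationary chain changes this by a factor $1+O(\rho^m)$. With \eqref{eqn:forget}, we obtain, uniformly over $\mathcal S$, $t$ and $y_1^t$,
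\begin{align*}
P_\theta(y_t|y_1^{t-1})=\frac1b+O\big((m\epsilon)^{q+1}+\rho^m\big)=\frac1b+o(n^{-1/2}).
\end{align*}
The chain rule gives $D(P_\theta^Y\|\mathrm{Unif}(\mathcal B^n))=o(1)$. Now \eqref{eqn:fano} and \eqref{eqn:size} prove the theorem.
\end{proof}

\section{Example}\label{sec:ex}

Table \ref{tab:binary} gives the coefficient of $\log n$ in the redundancy when $a=b=2$. The first row is the class of four-state chains from which the simulated source in \cite{IV2017} is taken.
At order two, compressing both strings universally costs $24\log n+O(1)$ for almost every pair. By Theorem \ref{thm:main}, all but a constant of this cost belongs to the side information, which need not be sent.

\begin{table}[!h]
\caption{Coefficient of $\log n$ for binary alphabets}\label{tab:binary}
\centering
\begin{tabular}{ccccc}
Order $k$ & Parameters $d$ & Coding both strings & Side information, almost every pair & Side information, minimax on $\Theta_{k,\delta}$\\
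\hline
1 & 12 & 6 & 2 & 4\\
2 & 48 & 24 & 0 & between 16 and 24\\
3 & 192 & 96 & 0 & between 64 and 96
\end{tabular}
\end{table}

\end{document}
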